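# A Short Proof of Strong Convergence for Systems of Generalized Mixed Equilibrium and Semigroup Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

Sunthrayuth and Kumam studied an iteration in a real Hilbert space for three simultaneous problems: finitely many generalized mixed equilibrium problems, a cyclic system of generalized equilibria, and the fixed point problem of a nonexpansive semigroup with a left regular sequence of means. They proved strong convergence when a common solution exists. We give a short direct proof, based on one descent estimate and one passage to a weak limit. We keep their assumptions on the bifunctions, the operators, and the ranges of the resolvent parameters. Their slow variation conditions on the means and the resolvent parameters are not needed, and their other parameter conditions are weakened to $0\le\gamma L<\mu\eta$, $\alpha_n/\beta_n\to0$, and $\sum\alpha_n(1-\beta_n)=\infty$. An application to minimum-norm solutions is included.

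## 1. Introduction

Fix a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$. We write $P_C$ for the metric projection, $\operatorname{Fix}(U)$ for the fixed point set of a mapping $U$, and $\rightharpoonup$ for weak convergence. A mapping $A:C\to H$ is called, for all $x,y\in C$,

- *$L$-Lipschitzian* if $\|Ax-Ay\|\le L\|x-y\|$, and *nonexpansive* if this holds with $L=1$;
- *$\eta$-strongly monotone* ($\eta>0$) if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$;
- *$\nu$-inverse strongly monotone* ($\nu>0$) if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$.

Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$, and $\Psi:C\to H$, the *generalized mixed equilibrium problem* of Peng and Yao [2] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle\Psi x,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Its solution set is written $\operatorname{GMEP}(\Theta,\varphi,\Psi)$. A *system of generalized equilibria* asks for $x_1^*,\dots,x_M^*\in C$ such that, with $x_{M+1}^*=x_1^*$,

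$$G_i(x_{i+1}^*,y)+\Big\langle A_ix_i^*+\frac{x_{i+1}^*-x_i^*}{\lambda_i},\,y-x_{i+1}^*\Big\rangle\ge0,\quad\forall y\in C,\ 1\le i\le M.\tag{2}$$

The case $M=2$ is due to Ceng and Yao [3].

For a single nonexpansive mapping $T$, Ceng, Ansari, and Yao [4] considered the iteration

$$x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)Tx_n],\tag{3}$$

where $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone and $V$ is $L$-Lipschitzian.

In 2013, Sunthrayuth and Kumam [1, Theorem 11] combined (3) with resolvent steps for (1) and (2), a sequence of means $m_n$ on a semigroup, and a Mann step with weights $\beta_n$. The result is iteration (14) below. Besides the structural hypotheses (H1)–(H4) of Section 3 and the existence of a common solution, they assumed

$$\begin{gathered}
0<\mu<2\eta/\kappa^2,\qquad 0\le\gamma L<\mu(\eta-\mu\kappa^2/2),\\
\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,\\
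r_{k,n}/r_{k,n+1}\to1,\qquad\|m_{n+1}-m_n\|\to0.
\end{gathered}\tag{4}$$

Their proof establishes boundedness, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [5], and then shows in turn that each residual vanishes. The semigroup is handled by two theorems of Bruck [6].

We know of no other proof of this theorem, but more economical methods exist for related iterations. Aoyama and Kohsaka [7] and Aoyama and Toyoda [8] treat abstract sequences of mappings. The argument in [8] proves boundedness, selects indices by Maingé's lemma [9], and passes from the Halpern iteration to the viscosity iteration through a comparison sequence. Aoyama and Kimura [10] make a similar comparison for steepest descent.

The closest argument to ours is that of Sulaver [11, Lemmas 2.1 and 2.2], who treats one equilibrium problem and one mapping. After proving boundedness, Sulaver divides the residual by $\alpha_n$ and places it in the error term of a scalar recursion. We use this device as well. Ratio conditions like our $\alpha_n/\beta_n\to0$ also occur in [11, Theorem 4.1].

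The present proof rests on two observations.

1. The points computed in one step form a closed polygon. The descent estimate controls every side except the one produced by the mean, so it controls the whole polygon. Keeping part of the strong monotonicity in the error term makes that term coercive, so no preliminary boundedness proof is required.
2. A single inequality for an affine function identifies the weak limits for all three problems, including the semigroup.

We therefore need neither the results of Suzuki, Bruck, and Maingé, nor a comparison sequence, nor a Minty argument for (1). Apart from textbook Hilbert space facts, we quote only the existence of equilibrium resolvents, which is needed to define the iteration.

## 2. Preliminaries

Let $S$ be a semigroup. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\in S\}$ of nonexpansive self-mappings of $C$ with $T(st)=T(s)T(t)$. Its set of common fixed points is $\operatorname{Fix}(\mathcal S)$, which we assume nonempty. All orbits are then bounded.

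For $f\in\ell^\infty(S)$, put $(l_sf)(t)=f(st)$. Let $X$ be a subspace of $\ell^\infty(S)$ that is invariant under every $l_s$ and contains the constants and all functions $t\mapsto\langle T(t)y,h\rangle$ with $y\in C$, $h\in H$. A *mean* on $X$ is a linear functional $m$ with $\inf f\le m(f)\le\sup f$. A sequence of means $\{m_n\}$ is *left regular* if $\|m_n\circ l_s-m_n\|_{X^*}\to0$ for every $s\in S$.

The Riesz theorem defines $T(m)y\in H$ by $\langle T(m)y,h\rangle=m(t\mapsto\langle T(t)y,h\rangle)$. Hence

$$\ell(T(m)y)=m\big(t\mapsto\ell(T(t)y)\big)\quad\text{for every continuous affine }\ell:H\to\mathbb R.\tag{5}$$

By separation, $T(m)y$ lies in every closed convex set containing the orbit of $y$. In particular,

$$T(m)y\in C,\qquad\|T(m)y-q\|\le\|y-q\|,\quad\forall q\in\operatorname{Fix}(\mathcal S).\tag{6}$$

We use the customary conditions on a bifunction $\Theta$, for all $x,y,z\in C$:

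- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and weakly lower semicontinuous.

If $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, then $\Phi(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$ inherits (A1)–(A4); compare [14]. By the existence theorem for resolvents [12, 13], for each $r>0$ and $x\in H$ there is exactly one $u\in C$ with $\Phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. It is denoted by $S_r^{(\Theta,\varphi)}x$, or by $S_r^\Theta x$ if $\varphi=0$.

For $\Psi:C\to H$, put $D_r=S_r^{(\Theta,\varphi)}(I-r\Psi)$. Then $u=D_rx$ is characterized by

$$\Phi(u,y)+\Big\langle\Psi x+\frac{u-x}{r},\,y-u\Big\rangle\ge0,\quad\forall y\in C.\tag{7}$$

Setting $u=x$ shows that $\operatorname{Fix}(D_r)=\operatorname{GMEP}(\Theta,\varphi,\Psi)$.

We say that $U:C\to C$ has *descent constant* $c>0$ if

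$$\|Ux-Ux'\|^2+c\|(x-Ux)-(x'-Ux')\|^2\le\|x-x'\|^2,\quad\forall x,x'\in C.\tag{8}$$

Such a mapping is nonexpansive. The next two lemmas are standard facts about averaged mappings and projected gradient steps; see [15] and compare [16]. We include their proofs.

**Lemma 1.** *Let $\Theta$, $\varphi$, and $D_r$ be as above, and let $\Psi$ be $\nu$-inverse strongly monotone.*

(i) *If $0<r<2\nu$, then $D_r$ has descent constant $1-r/(2\nu)$.*

(ii) *If $0<s\le r$ and $x\in C$, then $\|x-D_sx\|\le\|x-D_rx\|$.*

*Proof.* Let $u=D_rx$ and $u'=D_sx'$. Test (7) for each of these points against the other, add, and use (A2):

$$\Big\langle\frac{x-u}{r}-\frac{x'-u'}{s}-(\Psi x-\Psi x'),\,u-u'\Big\rangle\ge0.\tag{9}$$

(i) Take $s=r$, and put $e=(x-u)-(x'-u')$ and $g=\Psi x-\Psi x'$. Since $u-u'=x-x'-e$, (9) gives

$$\langle e,u-u'\rangle\ge r\langle g,x-x'-e\rangle\ge r\big(\nu\|g\|^2-\|g\|\|e\|\big)\ge-\frac r{4\nu}\|e\|^2.$$

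Insert this in $\|x-x'\|^2=\|u-u'\|^2+\|e\|^2+2\langle e,u-u'\rangle$.

(ii) Take $x'=x$, and put $d=x-u$ and $d'=x-u'$. By (9) and the Cauchy–Schwarz inequality,

$$0\le\Big\langle\frac dr-\frac{d'}s,\,d'-d\Big\rangle\le\Big(\frac{\|d\|}r-\frac{\|d'\|}s\Big)\big(\|d'\|-\|d\|\big).$$

If $\|d'\|>\|d\|$, the last product is negative, which is impossible. □

**Lemma 2.** *If $U_1,\dots,U_M$ have descent constant $c$, then $U_M\cdots U_1$ has descent constant $c/M$.*

*Proof.* Put $d_0=x-x'$ and $d_i=U_i\cdots U_1x-U_i\cdots U_1x'$. Summing (8) gives

$$\|d_0\|^2-\|d_M\|^2\ge c\sum_{i=1}^M\|d_{i-1}-d_i\|^2\ge\frac cM\|d_0-d_M\|^2.\qquad\square$$

Parts (i) and (ii) of the next lemma are classical, (ii) being Browder's demiclosedness principle. Part (iii) belongs to the nonlinear ergodic theory of Baillon [17] and Takahashi [18], and the telescoping in its proof is familiar from Hilbert space proofs of Baillon's theorem. Averaging over the powers of one element of $S$ is also used in [1], following [19]. We apply the means only to affine functions of the orbit, because $X$ is not assumed to contain $t\mapsto\|T(t)y\|^2$.

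**Lemma 3.** *Let $U:C\to C$ be nonexpansive, and let $\mathcal S$ and $X$ be as above.*

(i) *$\operatorname{Fix}(U)$ is closed and convex.*

(ii) *If $y_n\in C$, $y_n\rightharpoonup v$, and $y_n-Uy_n\to0$, then $Uv=v$.*

(iii) *If $\{m_n\}$ is left regular, $\{y_n\}\subset C$ is bounded, and $T(m_n)y_n\rightharpoonup v$, then $v\in\operatorname{Fix}(\mathcal S)$.*

*Proof.* For $v\in C$, the function

$$\ell(x)=\|x-Uv\|^2-\|x-v\|^2=\|v-Uv\|^2+2\langle x-v,v-Uv\rangle\tag{10}$$

is continuous and affine. It suffices in each case to show that $\ell(v)=\|v-Uv\|^2\le0$. Nonexpansiveness gives

$$\ell(x)\le\|x-Uv\|^2-\|Ux-Uv\|^2,\quad\forall x\in C.\tag{11}$$

(i) Let $v$ lie in the closed convex hull of $\operatorname{Fix}(U)$. By (11), $\ell\le0$ on $\operatorname{Fix}(U)$, so $\ell(v)\le0$.

(ii) We have $v\in C$, since $C$ is weakly closed. Put $x=y_n$ in (11). The left side tends to $\ell(v)$ and the right side to $0$.

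(iii) Again $v\in C$. Fix $s\in S$ and take $U=T(s)$. Since $\operatorname{Fix}(\mathcal S)\ne\emptyset$, the number $R=\sup_{n,t}\|T(t)y_n-v\|$ is finite. Thus the functions $f_n(t)=\ell(T(t)y_n)$ form a bounded sequence in $X$. Summing (11) over $x=U^jT(t)y_n$, $1\le j\le J$, gives

$$\sum_{j=1}^Jf_n(s^jt)\le\|UT(t)y_n-Uv\|^2\le R^2,\quad\forall t\in S.\tag{12}$$

Apply $m_n$ to (12). For each fixed $j$, left regularity and (5) yield

$$m_n(l_{s^j}f_n)=m_n(f_n)+o(1)=\ell(T(m_n)y_n)+o(1)\longrightarrow\ell(v).$$

Hence $J\ell(v)\le R^2$ for every $J$, and $\ell(v)\le0$. □

## 3. Main Results

We work under the following hypotheses.

- **(H1)** For $1\le k\le N$, the bifunction $\Theta_k$ satisfies (A1)–(A4), $\varphi_k:C\to\mathbb R$ is convex and lower semicontinuous, $\Psi_k:C\to H$ is $\nu_k$-inverse strongly monotone, and $r_{k,n}\in[a_k,b_k]\subset(0,2\nu_k)$ for all $n$.
- **(H2)** For $1\le i\le M$, the bifunction $G_i$ satisfies (A1)–(A4), $A_i:C\to H$ is $\delta_i$-inverse strongly monotone, and $0<\lambda_i<2\delta_i$.
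- **(H3)** $\mathcal S$ and $X$ are as in Section 2, and $\{m_n\}$ is a left regular sequence of means on $X$.
- **(H4)** $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$, and $V:C\to H$ is $L$-Lipschitzian with $L\ge0$.

Put

$$D_r^k=S_r^{(\Theta_k,\varphi_k)}(I-r\Psi_k),\qquad K=S_{\lambda_M}^{G_M}(I-\lambda_MA_M)\cdots S_{\lambda_1}^{G_1}(I-\lambda_1A_1).\tag{13}$$

By (7), $\operatorname{Fix}(K)$ consists of the first components of the solutions of (2).

**Theorem 4.** *Assume (H1)–(H4) and*

$$\mathcal F:=\bigcap_{k=1}^N\operatorname{GMEP}(\Theta_k,\varphi_k,\Psi_k)\cap\operatorname{Fix}(K)\cap\operatorname{Fix}(\mathcal S)\ne\emptyset.$$

*Let $\mu>0$ and $0\le\gamma L<\mu\eta$. Let $\alpha_n,\beta_n\in(0,1)$ satisfy*

(C1) $\alpha_n/\beta_n\to0$;

(C2) $\sum_n\alpha_n(1-\beta_n)=\infty$.

*Starting from any $x_1\in C$, define*

$$\begin{aligned}
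u_n&=D^N_{r_{N,n}}\cdots D^1_{r_{1,n}}x_n,\qquad y_n=Ku_n,\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)P_C\big[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T(m_n)y_n\big].
\end{aligned}\tag{14}$$

*Then $\{x_n\}$ converges strongly to the unique $\hat x\in\mathcal F$ satisfying*

$$\langle(\mu F-\gamma V)\hat x,\hat x-v\rangle\le0,\quad\forall v\in\mathcal F,\tag{15}$$

*that is, $\hat x=P_{\mathcal F}(I-\mu F+\gamma V)\hat x$.*

*Proof.* By Lemmas 1(i) and 2, the mappings $K$ and $D_r^k$, $r\in[a_k,b_k]$, share a descent constant $c\in(0,1]$. By Lemma 3(i), $\mathcal F$ is closed and convex.

The operator $B=\mu F-\gamma V$ is $\rho$-strongly monotone and $\Lambda$-Lipschitzian, where $\rho=\mu\eta-\gamma L>0$ and $\Lambda=\mu\kappa+\gamma L$. For each $t>0$, the solutions of (15) are the fixed points of $P_{\mathcal F}(I-tB)$. This mapping is a contraction for small $t$, because then $1-2t\rho+t^2\Lambda^2<1$. So $\hat x$ exists and is unique.

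*Step 1: the descent estimate.* Write

$$\begin{gathered}
u_n^0=x_n,\qquad u_n^k=D^k_{r_{k,n}}u_n^{k-1},\qquad w_n=T(m_n)y_n,\\
g_n=\mu Fw_n-\gamma Vx_n,\qquad z_n=P_C(w_n-\alpha_ng_n).
\end{gathered}$$

Thus $u_n^N=u_n$ and $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$. Set

$$\Delta_n=\sum_{k=1}^N\|u_n^k-u_n^{k-1}\|+\|y_n-u_n\|+\|z_n-w_n\|+\|x_n-z_n\|.$$

By the triangle inequality, each of $u_n^0,\dots,u_n^N,y_n,w_n$ lies within $\Delta_n$ of $z_n$.

We have three relations. The first follows from (6) and from (8) with $x'=\hat x$. The second follows from the projection inequality $\langle w_n-\alpha_ng_n-z_n,z_n-\hat x\rangle\ge0$. The third is the identity for the squared norm of a convex combination.

$$\begin{aligned}
\|w_n-\hat x\|^2&\le\|x_n-\hat x\|^2-c\sum_{k=1}^N\|u_n^k-u_n^{k-1}\|^2-c\|y_n-u_n\|^2,\\
\|z_n-\hat x\|^2&\le\|w_n-\hat x\|^2-\|z_n-w_n\|^2-2\alpha_n\langle g_n,z_n-\hat x\rangle,\\
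\|x_{n+1}-\hat x\|^2&=\|x_n-\hat x\|^2+(1-\beta_n)\big(\|z_n-\hat x\|^2-\|x_n-\hat x\|^2-\beta_n\|x_n-z_n\|^2\big).
\end{aligned}$$

Substitute the first two into the third. Inside the parentheses, each of the $N+3$ summands of $\Delta_n$ then appears squared, with coefficient at most $-c\beta_n$. The Cauchy–Schwarz inequality gives

$$\|x_{n+1}-\hat x\|^2\le\|x_n-\hat x\|^2-\sigma_n\big(\theta_n\Delta_n^2+2\langle g_n,z_n-\hat x\rangle\big),\tag{16}$$

where $\sigma_n=\alpha_n(1-\beta_n)$ and $\theta_n=c\beta_n/((N+3)\alpha_n)$. By (C1), $\sigma_n\to0$ and $\theta_n\to\infty$.

Put $\zeta_n=\|z_n-\hat x\|$. Since $\|g_n-Bz_n\|\le\Lambda\Delta_n$ and $\|x_n-\hat x\|\le\zeta_n+\Delta_n$, strong monotonicity yields

$$\begin{aligned}
2\langle g_n,z_n-\hat x\rangle-\rho\|x_n-\hat x\|^2
&\ge2\langle B\hat x,z_n-\hat x\rangle+2\rho\zeta_n^2-2\Lambda\Delta_n\zeta_n-\rho(\zeta_n+\Delta_n)^2\\
&\ge2\langle B\hat x,z_n-\hat x\rangle+\frac\rho2\zeta_n^2-\Gamma\Delta_n^2.
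\end{aligned}$$

The last step is Young's inequality, with $\Gamma=\rho+2(\Lambda+\rho)^2/\rho$. So (16) becomes

$$\begin{gathered}
\|x_{n+1}-\hat x\|^2\le(1-\rho\sigma_n)\|x_n-\hat x\|^2-\sigma_nE_n,\\
E_n:=(\theta_n-\Gamma)\Delta_n^2+\frac\rho2\zeta_n^2+2\langle B\hat x,z_n-\hat x\rangle.
\end{gathered}\tag{17}$$

*Step 2: $\liminf E_n\ge0$.* Otherwise there are $\varepsilon>0$ and a subsequence along which $E_n\le-\varepsilon$ and $\theta_n>\Gamma$. For the rest of this step, $n$ runs through that subsequence. We have

$$(\theta_n-\Gamma)\Delta_n^2+\frac\rho2\zeta_n^2\le2\|B\hat x\|\zeta_n.$$

This bounds $\zeta_n$ by $4\|B\hat x\|/\rho$ and then forces $\Delta_n\to0$. Passing to a further subsequence, we may assume $z_n\rightharpoonup v$. Then $u_n^0,\dots,u_n^N,y_n,w_n$ are bounded and also converge weakly to $v$.

By Lemma 1(ii) and the definition of $\Delta_n$,

$$\|u_n^{k-1}-D^k_{a_k}u_n^{k-1}\|\le\|u_n^{k-1}-u_n^k\|\le\Delta_n,\qquad\|u_n-Ku_n\|\le\Delta_n.$$

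Lemma 3(ii) shows that $v$ is fixed by $K$ and by each $D^k_{a_k}$. Lemma 3(iii), applied to $w_n=T(m_n)y_n$, gives $v\in\operatorname{Fix}(\mathcal S)$. Hence $v\in\mathcal F$. But $2\langle B\hat x,z_n-\hat x\rangle\le E_n\le-\varepsilon$ implies $\langle B\hat x,v-\hat x\rangle<0$, contrary to (15).

*Step 3: convergence.* We finish with the usual scalar argument (compare [20]). Let $\varepsilon>0$. For all large $n$ we have $E_n\ge-\rho\varepsilon$ and $\rho\sigma_n<1$, so (17) gives

$$\|x_{n+1}-\hat x\|^2-\varepsilon\le(1-\rho\sigma_n)\big(\|x_n-\hat x\|^2-\varepsilon\big).$$

By (C2), the product of the factors $1-\rho\sigma_n$ tends to $0$. Therefore $\limsup\|x_n-\hat x\|^2\le\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to\hat x$. □

*Remark 5.* Conditions (4) imply $\gamma L<\mu\eta$, (C1), and (C2). Thus Theorem 4 contains [1, Theorem 11], and the last line of (4) is never used.

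The printed text of [1] has some slips, which we read as its own proof does:

- The semigroup law is $T(st)=T(s)T(t)$, as used in its formula (105).
- The resolvent inequality is (7), as in its formula (54).
- The constant $\gamma_k$ bounding $r_{k,n}$ is the inverse strong monotonicity constant of $\Psi_k$.
- The symbol "$(K)$" stands for $\operatorname{Fix}(K)$.
- The conditions on $G_i$ and $\lambda_i$ in (H2) are those required by its Lemmas 3 and 9.

**Corollary 6.** *Keep all hypotheses of Theorem 4 except (H3). Its conclusion holds in each of the following cases.*

(i) *$\mathcal S$ is generated by commuting nonexpansive mappings $T_1,T_2:C\to C$, and $T(m_n)y$ is replaced by $n^{-2}\sum_{i,j=0}^{n-1}T_1^iT_2^jy$.*

(ii) *$\mathcal S=\{T(t):t>0\}$ is a strongly continuous nonexpansive semigroup, $0<t_n\to\infty$, and $T(m_n)y$ is replaced by $t_n^{-1}\int_0^{t_n}T(t)y\,dt$.*

(iii) *$\mathcal S$ is as in (ii), $0<\epsilon_n\to0$, and $T(m_n)y$ is replaced by $\epsilon_n\int_0^\infty e^{-\epsilon_nt}T(t)y\,dt$.*

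*Proof.* In (i), take $S=\{0,1,2,\dots\}^2$ and $X=\ell^\infty(S)$. In (ii) and (iii), take $S=(0,\infty)$ and let $X$ consist of the bounded continuous functions. The displayed averages define means $m_n$. The norm $\|m_n\circ l_s-m_n\|$ is at most $2(s_1+s_2)/n$, $2s/t_n$, and $2(1-e^{-\epsilon_ns})$, respectively. Hence (H3) holds. □

## 4. Some Applications

A particular choice of $F$ and $V$ selects the common solution of least norm.

**Theorem 7.** *Assume (H1)–(H3), (C1), (C2), and $\mathcal F\ne\emptyset$, with $\alpha_n,\beta_n\in(0,1)$. Let $x_1\in C$, obtain $y_n$ from $x_n$ as in (14), and put*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[(1-\alpha_n)T(m_n)y_n\big].$$

*Then $\{x_n\}$ converges strongly to $P_{\mathcal F}(0)$, the unique minimizer of $\|x\|^2$ over $\mathcal F$.*

*Proof.* Apply Theorem 4 with $F=I$, $V=0$, $\mu=1$, and $\gamma=0$. □

If all of $\Theta_k,\varphi_k,\Psi_k,G_i,A_i$ vanish, then $y_n=x_n$ and the limit is the minimum-norm point of $\operatorname{Fix}(\mathcal S)$. Any of the averages in Corollary 6 may be used, under the conditions stated there.

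## References

[1] P. Sunthrayuth and P. Kumam, "A new computational technique for common solutions between systems of generalized mixed equilibrium and fixed point problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 230392, 2013.

[2] J.-W. Peng and J.-C. Yao, "A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems," *Taiwanese Journal of Mathematics*, vol. 12, pp. 1401–1432, 2008.

[3] L.-C. Ceng and J.-C. Yao, "A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem," *Nonlinear Analysis*, vol. 72, pp. 1922–1937, 2010.

[4] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "Some iterative methods for finding fixed points and for solving constrained convex minimization problems," *Nonlinear Analysis*, vol. 74, pp. 5286–5302, 2011.

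[5] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

[6] R. E. Bruck, "On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces," *Israel Journal of Mathematics*, vol. 38, pp. 304–314, 1981.

[7] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[8] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

[9] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

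[10] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[11] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[12] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[13] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[14] Z. He and W.-S. Du, "Strong convergence theorems for equilibrium problems and fixed point problems: a new iterative method, some comments and applications," *Fixed Point Theory and Applications*, vol. 2011, article 33, 2011.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

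[16] E. M. Gafni and D. P. Bertsekas, "Two-metric projection methods for constrained optimization," *SIAM Journal on Control and Optimization*, vol. 22, pp. 936–964, 1984.

[17] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 280, pp. 1511–1514, 1975.

[18] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

[19] S. Atsushiba and W. Takahashi, "Approximating common fixed points of nonexpansive semigroups by the Mann iteration process," *Annales Universitatis Mariae Curie-Skłodowska A*, vol. 51, pp. 1–16, 1997.

[20] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
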